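# Understanding Better, without the Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is often easier to say who understands something better than to say how well anyone understands it. Wei's comparative epistemic logic of understanding has both kinds of statement, derives the comparisons from numerical levels, and has a strongly complete infinitary calculus. We ask whether one can reason about the comparisons without the levels. With finitely many premises one can: the level-free fragment is decidable and is axiomatized by S5 and three further schemes. For arbitrary premises we prove a dichotomy. Assume at least two agents, keep the semantics of the full language, and let formulas mention only the levels in a set $L$. If $L$ is infinite, the fragment has a sound and strongly complete calculus with countably many rules. If $L$ is finite or empty, it has no such calculus in its own language whose set of rule instances is Borel, or even analytic, although rules may have infinitely many premises and discharge infinitely many assumptions. For Hilbert-style calculi, the impossibility already holds for Boolean combinations of comparisons between two agents, and for the epistemic language that compares two agents on a single proposition letter.

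## 1 Introduction

*Why are there two tides a day?* Call this fact $p$, and let $q$ say that the Moon pulls harder on the near side of the Earth than on the far side. Ann understands better than Bob why $q$, and also why $q\to p$. Bob has worked through a different account, and understands better than Ann why $p$.

These three judgments are consistent, and none of them says how well anyone understands anything. Yet in the logic of Wei [9] they imply such a statement. Ann reaches level 1 on $q$ and on $q\to p$. By combining her explanations she reaches level 1 on $p$. So Bob reaches level 2 on $p$.

Levels thus lie hidden in comparisons. Wei presents the numerical levels as an idealization, whereas comparisons like those above are ordinary judgments. It is therefore natural to ask whether the idealization can be dispensed with. Can the consequences of a set of comparisons be derived without mentioning levels? If not, how many levels must the language be able to name?

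### 1.1 Background and Related Work

Wei's logic extends the logic of knowing why of Xu, Wang and Studer [10]. It has modalities $\mathsf U_i^n$ for understanding at level $n$, a modality $\mathsf U_i^\omega$ for ideal understanding, and a connective $(i\succ j)$ for understanding better. Wei shows that the comparative connective cannot be eliminated from the full language. Wei also shows that this language is not compact, and restores strong completeness with an $\omega$-rule. Both the counterexample to compactness and the rule mention infinitely many levels. We study the opposite elimination, which is not considered there.

Repairing a non-compact logic with countably many infinitary rules is a standard method. It goes back to Rasiowa and Sikorski [7], and was developed for modal logic by Goldblatt [3] and Segerberg [8]; see [1] for an abstract treatment. Our positive result for infinitely many levels uses this method. Our negative result says that with finitely many levels the method fails, and that no analytic family of further rules can help.

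Comparative and numerical languages have been contrasted for probability by Ibeling, Icard, Mierzewski and Mossé [4]. There the finite laws of comparison are already intricate. Here they are simple, and the difficulty appears only with infinitely many premises.

The closest mathematical precedent that we know is the work of Kechris, Louveau and Woodin [6] on $\sigma$-ideals of compact sets without a Borel basis. An unsatisfiable set of formulas determines a compact set of unsatisfiable complete theories, and a calculus plays the role of a basis. The construction in Section 5.1 adapts their idea of placing a hard instance in every portion of a compact set. We give a direct proof and do not use their theorems.

### 1.2 Framework and Contributions

For $L\subseteq\mathbb N^+\cup\{\omega\}$, let $\mathcal L_L$ be the fragment of Wei's full language that mentions only levels in $L$. We assume throughout that there are at least two agents. There are three contributions.

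First, we axiomatize the valid formulas of $\mathcal L_\emptyset$ and show that they are decidable, whatever tautologies are taken as self-evident (Theorem 4.1). Beyond S5, the only laws say that compared agents know the formula at issue, and that those who know it are weakly ordered.

Second, we prove that $\mathcal L_L$ has a sound and strongly complete analytic calculus, in the sense of Definition 3.1, **if and only if $L$ is infinite** (Theorem 5.9). For infinite $L$, the satisfiable complete theories form a $G_\delta$ set. For finite $L$, they do not even form a Borel set.

Third, we isolate two independent causes of the failure. Application of explanations, with no knowledge operators in the language, already rules out analytic Hilbert calculi (Theorem 5.5). So does knowledge, when only one letter is ever compared (Theorem 5.6).

Section 2 fixes the semantics and Section 3 the proof systems. Section 4 proves the positive results and Section 5 the negative ones. Section 6 concludes.

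## 2 Syntax and Semantics

**Definition 2.1.** Fix a nonempty countable set $P$ of letters and a countable set $I$ of agents containing $1$ and $2$. The language $\mathbf{CELU}$ of [9] is given by
$$\phi::=p\mid\neg\phi\mid(\phi\wedge\phi)\mid\mathsf K_i\phi\mid\mathsf U_i^\tau\phi\mid(i\succ j)\phi\qquad(\tau\in\mathbb N^+\cup\{\omega\}).$$
The set $\mathcal L_L$ consists of the formulas all of whose indices $\tau$ belong to $L$. A *fragment* is a nonempty set of formulas closed under $\neg$ and $\wedge$.

We write $\phi\to\psi$ for $\neg(\phi\wedge\neg\psi)$, and $|\phi|$ for the number of nodes in the parse tree of $\phi$. We fix an arbitrary set $\Lambda$ of propositional tautologies, regarded as self-evident.

**Definition 2.2** ([9]). A *model* consists of a set $W$ of worlds, equivalence relations $R_i$, a valuation $V$, and the following data.

- A set $E$ of explanations, containing $c$ and closed under $\cdot$, $+$ and $!$.
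- A map $\mathrm{gr}:E\to\mathbb N$. With $m=\min\{\mathrm{gr}(t),\mathrm{gr}(s)\}$, it satisfies $\mathrm{gr}(t\cdot s)\ge m$ and $\mathrm{gr}(t+s)\le\max\{m-1,0\}$. Moreover $\mathrm{gr}(c)=1$, and $\mathrm{gr}(!t)$ is $0$ if $\mathrm{gr}(t)=0$ and $2$ otherwise.
- Maps $\mathcal E_i:E\times\mathbf{CELU}\to2^W$ such that $\mathcal E_i(c,\lambda)=W$ for $\lambda\in\Lambda$, and
$$\begin{aligned}\mathcal E_i(t,\phi\to\psi)\cap\mathcal E_i(s,\phi)&\subseteq\mathcal E_i(t\cdot s,\psi),\\ \mathcal E_i(t,\phi)\cup\mathcal E_i(s,\phi)&\subseteq\mathcal E_i(t+s,\phi),\\ \mathcal E_i(t,\mathsf K_i\phi)&\subseteq\mathcal E_i(!t,\mathsf K_i\phi).\end{aligned}$$

Let $[w]_i$ be the $R_i$-class of $w$. Letters, Boolean connectives and $\mathsf K_i$ have their usual truth conditions. The remaining conditions are:

| Formula | True at $w$ iff |
|---|---|
| $\mathsf U_i^n\phi$ | $w\models\mathsf K_i\phi$, and $[w]_i\subseteq\mathcal E_i(t,\phi)$ for some $t$ with $\mathrm{gr}(t)\ge n$ |
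| $\mathsf U_i^\omega\phi$ | $\deg_i(w,\phi)=\omega$ |
| $(i\succ j)\phi$ | $w\models\mathsf K_j\phi$ and $\deg_i(w,\phi)>\deg_j(w,\phi)$ |

Here $\deg_i(w,\phi)=\sup(\{n\in\mathbb N^+: w\models\mathsf U_i^n\phi\}\cup\{0\})$. We write $\Sigma\models\phi$ if $\phi$ holds at every pointed model of $\Sigma$.

All fragments are interpreted by these clauses. This distinguishes $\mathcal L_{\{1,\dots,\kappa\}}$ from Wei's bounded logic $\mathbf{CELU}^\kappa$. The two have the same formulas, but the bounded logic cuts degrees off at $\kappa$. We restrict only which levels can be named.

It is convenient to work with degrees directly.

**Definition 2.3.** A *degree model* consists of $W$, $(R_i)_{i\in I}$ and $V$ as above, and maps $r_i:W\times\mathbf{CELU}\to\mathbb N\cup\{\omega\}$. These maps are constant on $R_i$-classes in their first argument, and satisfy:

- **(D1)** $r_i(w,\psi)\ge\min\{r_i(w,\phi),r_i(w,\phi\to\psi)\}$;
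- **(D2)** $r_i(w,\lambda)\ge1$ for $\lambda\in\Lambda$;
- **(D3)** $r_i(w,\mathsf K_i\phi)\ne1$.

In a degree model, $\mathsf U_i^n\phi$ holds at $w$ iff $w\models\mathsf K_i\phi$ and $r_i(w,\phi)\ge n$. The other clauses are unchanged.

Thus $\deg_i(w,\phi)$ is $r_i(w,\phi)$ if $i$ knows $\phi$ at $w$, and $0$ otherwise. It follows that $\deg_i$ also satisfies (D1). Conditions (D2) and (D3) are automatic when all values are at least $2$.

**Lemma 2.4.** *For every model there is a degree model on the same worlds making the same formulas true at each world, and conversely.*

*Proof.* Given a model, put
$$r_i(w,\phi)=\sup(\{\mathrm{gr}(t):[w]_i\subseteq\mathcal E_i(t,\phi)\}\cup\{0\}).$$
The conditions on $\cdot$, $c$ and $!$ give (D1), (D2) and (D3), respectively.

Given a degree model, let $E$ be the term algebra on $c,e_1,e_2,\dots$. Put $\mathrm{gr}(e_n)=n$, and grade the other terms as in Definition 2.2, with equality in the clauses for $\cdot$ and $+$. Let $\mathcal E_i(t,\phi)=\{w:r_i(w,\phi)\ge\mathrm{gr}(t)\}$. The condition on sums holds because $\mathrm{gr}(t+s)\le\min\{\mathrm{gr}(t),\mathrm{gr}(s)\}$. The other three follow from (D1)–(D3).

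In both directions the clauses for $\mathsf U_i^n$ agree, so truth is preserved by induction. ∎

A *type* of a fragment is a maximal finitely satisfiable subset of it. We regard subsets of a countable set as points of Cantor space. The types of a fragment then form a compact metrizable space.

A set is *analytic* if it is a projection of a Borel set, and *coanalytic* if its complement is analytic. Borel sets are both. A *tree* is a nonempty prefix-closed set of finite sequences of natural numbers. It is *well-founded* if it has no infinite branch, and *ill-founded* otherwise. We use one classical result.

**Fact 2.5** ([5, Theorem 27.1]). *The set of ill-founded trees is complete analytic. In particular, the set $\mathrm{WF}$ of well-founded trees is not analytic.*

## 3 Axiomatization

An impossibility theorem needs a generous notion of proof system.

**Definition 3.1** (Calculi). A *rule* for a fragment $\mathcal L$ consists of a finite or countable family $(\Delta_n,\phi_n)_n$ and a conclusion $\phi$, where $\Delta_n\subseteq\mathcal L$ and $\phi_n,\phi\in\mathcal L$. For each $\Sigma\subseteq\mathcal L$ it licenses the step
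$$\frac{\Sigma\cup\Delta_n\vdash\phi_n\quad\text{for all }n}{\Sigma\vdash\phi}.$$
A *calculus* is a set of rules. Its derivability relation is the least relation closed under these steps that contains $\Sigma\vdash\phi$ whenever $\phi\in\Sigma$. A calculus is

- a *Hilbert calculus* if all the sets $\Delta_n$ are empty;
- *adequate* if it is sound and strongly complete, that is, $\vdash$ and $\models$ coincide on $\mathcal L$;
- *analytic* if its rules, coded as subsets of a fixed countable set, form an analytic set.

Rules here are instances, not schemes, and axioms are rules without premises. Every countable calculus is analytic. So is every calculus given by countably many schemes with Borel side conditions, even if a scheme has infinitely many formula parameters and continuum many instances.

A rule that applies only to theorems, such as necessitation, contributes only valid formulas to a sound system. It can therefore be replaced by countably many axioms. In this way Wei's system $\mathsf{SCU}$ is an adequate countable Hilbert calculus for $\mathbf{CELU}$.

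**Definition 3.2** (The level-free system). The system $\mathsf{SC}$ over $\mathcal L_\emptyset$ has the propositional tautologies, the S5 axioms for each $\mathsf K_i$, modus ponens, necessitation, and the following schemes:
$$\begin{aligned}
(\mathtt{KN})&\quad(i\succ j)\phi\to\mathsf K_i\phi\wedge\mathsf K_j\phi\\
(\mathtt{ASYM})&\quad(i\succ j)\phi\to\neg(j\succ i)\phi\\
(\mathtt{SPLIT})&\quad(i\succ j)\phi\wedge\mathsf K_k\phi\to(i\succ k)\phi\vee(k\succ j)\phi.
\end{aligned}$$

No scheme relates comparisons on different formulas. In particular, application leaves no trace in $\mathsf{SC}$.

For the second system we use the contexts of Wei's $\omega$-rule. A *context* has the form
$$\eta[\,\cdot\,]=\chi\to\mathsf K_{j_1}(\theta_1\to\cdots\mathsf K_{j_m}(\theta_m\to\cdot)\cdots),$$
where $m\ge0$ and $\chi,\theta_1,\dots,\theta_m\in\mathcal L_L$.

**Definition 3.3** (The system for infinitely many levels). Let $L$ be infinite. The countable Hilbert calculus $\mathsf{SCU}[L]$ has all valid formulas of $\mathcal L_L$ as axioms. Its rules are modus ponens and
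$$(\omega\mathrm C)\ \frac{\{\eta[\mathsf U_j^n\phi]:n\in L\cap\mathbb N^+\}}{\eta[\neg(i\succ j)\phi]},\qquad(\omega\mathrm I)\ \frac{\{\eta[\mathsf U_j^n\phi]:n\in L\cap\mathbb N^+\}}{\eta[\mathsf U_j^\omega\phi]},$$
the second only if $\omega\in L$.

**Proposition 3.4** (Soundness). *The theorems of $\mathsf{SC}$ are valid, and $\mathsf{SCU}[L]$ is sound.*

*Proof.* A positive degree implies knowledge, which gives $(\mathtt{KN})$. The schemes $(\mathtt{ASYM})$ and $(\mathtt{SPLIT})$ hold because degrees are linearly ordered.

Suppose that the premises of an $\omega$-rule hold at a world. Since $L\cap\mathbb N^+$ is unbounded, $\deg_j(v,\phi)=\omega$ at every world $v$ reached along the context. No degree exceeds $\omega$, so both conclusions hold. ∎

## 4 Completeness and Decidability

We begin with finite reasoning. The idea is to put longer formulas lower on the scale, so that application never constrains anything.

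**Theorem 4.1** (Completeness for $\mathsf{SC}$). *For every $\Lambda$, a level-free formula is valid iff it is a theorem of $\mathsf{SC}$. Validity in $\mathcal L_\emptyset$ is decidable.*

*Proof.* Let $\chi$ be $\mathsf{SC}$-consistent. Let $S$ be its set of subformulas, $J$ a nonempty finite set containing its agents, and $N=|\chi|$. Let $d$ be its modal depth, counting both $\mathsf K_i$ and $(i\succ j)$.

For maximal consistent sets, write $\Gamma\sim_i\Delta$ if they contain the same formulas of the form $\mathsf K_i\psi$. By the usual S5 argument [2], if $\mathsf K_i\psi\notin\Gamma$, then some $\Delta\sim_i\Gamma$ contains $\neg\psi$.

*The frame.* We build a finite rooted tree whose nodes $w$ carry maximal consistent sets $\Gamma_w$ and whose edges carry agents. The root's set contains $\chi$. Let $w$ have depth less than $d$, and let $i\in J$ differ from the agent on the edge entering $w$. For each $\psi\in S$ with $\mathsf K_i\psi\notin\Gamma_w$, give $w$ an $i$-child $v$ with $\Gamma_v\sim_i\Gamma_w$ and $\neg\psi\in\Gamma_v$.

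Let $R_i$ be the equivalence relation generated by the $i$-edges. Each class consists of a node and its $i$-children. Read $V$ off the sets $\Gamma_w$.

*The degrees.* For $i\in J$ and $\psi\in S$, put
$$\rho_i(w,\psi)=|\{j\in J:(i\succ j)\psi\in\Gamma_w\}|.$$
If $i,j\in J$ and $\mathsf K_i\psi,\mathsf K_j\psi\in\Gamma_w$, then
$$(i\succ j)\psi\in\Gamma_w\iff\rho_i(w,\psi)>\rho_j(w,\psi).\tag{1}$$
Indeed, if the comparison is absent, $(\mathtt{SPLIT})$ puts every agent below $i$ also below $j$. If it is present, the reverse comparison is absent, so every agent below $j$ is below $i$. Moreover, $j$ is then below $i$ but not below itself.

Define offsets by $a(w,\psi)=0$ at the root and, for an $i$-child $v$ of $w$,
$$a(v,\psi)=a(w,\psi)+\rho_i(w,\psi)-\rho_i(v,\psi).$$
Then $h_i=a+\rho_i$ is constant on $R_i$-classes, and $|h_i|\le H:=(d+1)|J|$. For $i\in J$ and $\psi\in S$, put
$$r_i(w,\psi)=2+H+h_i(w,\psi)+2H(N-|\psi|).$$
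Let all other values be $2$, so that every value is at least $2$.

If $\phi\to\psi$ lies in $S$, then $\psi$ is a shorter member of $S$. Hence $r_i(w,\phi\to\psi)\le r_i(w,\psi)$ for all $\phi$ and $\psi$, which gives (D1). We have a degree model.

*Truth.* We show by induction on $\psi\in S$ that $w\models\psi$ iff $\psi\in\Gamma_w$, provided that the depth of $w$ plus the modal depth of $\psi$ is at most $d$. The Boolean cases are immediate.

Let $\psi$ be $\mathsf K_i\theta$ or $(i\succ j)\theta$, and let $k\in J$. The members of $[w]_k$ lie at most one level below $w$, so the induction hypothesis applies to $\theta$ at all of them. If $\mathsf K_k\theta\in\Gamma_w$, they all contain $\theta$. Otherwise the top node of $[w]_k$ has a $k$-child containing $\neg\theta$. Thus $w\models\mathsf K_k\theta$ iff $\mathsf K_k\theta\in\Gamma_w$.

This settles the knowledge case. The comparative case follows from $(\mathtt{KN})$ and (1), because $r_i-r_j=\rho_i-\rho_j$. Hence $\chi$ holds at the root.

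*Decidability.* The model has at most $(|J||S|+1)^d$ worlds. Its values lie between $2$ and $2+2HN$, and equal $2$ outside $J$ and $S$. Ignoring irrelevant letters and agents, there are finitely many candidates of this form. For each, (D2) and (D3) are automatic, and (D1) needs checking only for implications in $S$. We can therefore search them all. ∎

Next we show that any infinite supply of levels suffices for strong completeness.

**Theorem 4.2** (Strong completeness for $\mathsf{SCU}[L]$). *If $L$ is infinite, then $\mathsf{SCU}[L]$ is adequate for $\mathcal L_L$, and the satisfiable types of $\mathcal L_L$ form a $G_\delta$ set.*

*Proof.* Call a subset of $\mathcal L_L$ *saturated* if it contains the axioms and is closed under the rules.

**Claim 1.** If $\Theta$ is saturated and $\psi\in\mathcal L_L\setminus\Theta$, then some saturated type includes $\Theta\cup\{\neg\psi\}$.

Let $Z$ be the compact space of types including $\Theta$. A formula belongs to all members of $Z$ iff it belongs to $\Theta$. Fix an $\omega$-rule instance, with premises $\eta[\alpha_n]$ and conclusion $\eta[\beta]$. The types in $Z$ that contain its premises but not its conclusion form a closed set.

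This set has empty interior. Suppose that it includes all members of $Z$ containing some formula $\gamma$. Then $\gamma\to\eta[\alpha_n]\in\Theta$ for all $n$. Absorbing $\gamma$ into the outer antecedent of $\eta$ and applying the rule, we get $\gamma\to\eta[\beta]\in\Theta$. So no member of $Z$ contains $\gamma$.

There are countably many instances, and the members of $Z$ containing $\neg\psi$ form a nonempty open set. The Baire category theorem proves the claim.

**Claim 2.** If $\Gamma$ is a saturated type, then $\Gamma^i=\{\theta:\mathsf K_i\theta\in\Gamma\}$ is saturated.

For the axioms and modus ponens this is normal modal reasoning. For the $\omega$-rules, note that $\top\to\mathsf K_i\eta[\,\cdot\,]$ is again a context.

*The model.* Let $W$ consist of the types $\Delta$ of the *full* language such that $\Delta\cap\mathcal L_L$ is saturated. Let $R_i$ relate types containing the same formulas $\mathsf K_i\theta$, and let $V$ be the canonical valuation. Put
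$$r_i(\Delta,\phi)=\sup(\{n\in\mathbb N^+:\mathsf U_i^n\phi\in\Delta\}\cup\{0\}).$$
Types contain all valid formulas. These include $\mathsf U_i^{n+1}\phi\to\mathsf U_i^n\phi$, $\mathsf U_i^n\phi\leftrightarrow\mathsf K_i\mathsf U_i^n\phi$, and the formulas expressing (D1)–(D3) at each finite level. So this is a degree model.

*Truth.* We show by induction that a formula of $\mathcal L_L$ holds at $\Delta$ iff it belongs to $\Delta$. Only the modal cases need an argument. Assume the statement for $\psi$.

If $\mathsf K_i\psi\in\Delta$, then every member of $[\Delta]_i$ contains $\psi$. Suppose instead that $\mathsf K_i\psi\notin\Delta$, and let $\Gamma=\Delta\cap\mathcal L_L$. The claims give a saturated type $\Gamma'\supseteq\Gamma^i\cup\{\neg\psi\}$. The set $\Gamma'\cup\{\theta:\mathsf K_i\theta\in\Delta\}$ is finitely satisfiable. Otherwise $\mathsf K_i\neg\gamma\in\Delta$ for some $\gamma\in\Gamma'$, and then $\neg\gamma\in\Gamma^i\subseteq\Gamma'$. Extend this set to a type $\Delta'$ of the full language. Then $\Delta'\in W$, and $\Delta R_i\Delta'$ by S5. This proves the case $\mathsf K_i\psi$ for every agent $i$.

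Since $\mathsf U_i^1\psi\to\mathsf K_i\psi$ is valid, it follows that $\deg_i(\Delta,\psi)=r_i(\Delta,\psi)$. This proves the case $\mathsf U_i^n\psi$. The case $\mathsf U_i^\omega\psi$ follows from $(\omega\mathrm I)$ and the validity of $\mathsf U_i^\omega\psi\to\mathsf U_i^n\psi$.

Let $(i\succ j)\psi\in\Delta$. Then $\mathsf K_j\psi\in\Delta$, and $m=r_j(\Delta,\psi)$ is finite by $(\omega\mathrm C)$. The formula $(i\succ j)\psi\wedge\mathsf U_j^m\psi\to\mathsf U_i^{m+1}\psi$ is valid, where the second conjunct is omitted if $m=0$. Hence $r_i(\Delta,\psi)>m$, and the comparison is true.

Conversely, if the comparison is true, then $m=r_j(\Delta,\psi)$ is finite, and $\Delta$ contains $\mathsf K_j\psi\wedge\mathsf U_i^{m+1}\psi\wedge\neg\mathsf U_j^{m+1}\psi$. This formula entails $(i\succ j)\psi$.

Every saturated type extends to a member of $W$, and so is satisfiable. If $\Sigma\nvdash\psi$, apply Claim 1 to the set of formulas derivable from $\Sigma$ to obtain a countermodel. Finally, by soundness, the satisfiable types are exactly the saturated ones. Closure under one rule instance is an open condition on types, so they form a $G_\delta$ set. ∎

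## 5 Incompleteness with Finitely Many Levels

A loser in a comparison must have a finite degree. We will use this requirement to say that one event happens only finitely often while another happens infinitely often. We first show why a logic that can say this has no analytic Hilbert calculus.

### 5.1 Words and Trees

Consider infinite words $y=y_1y_2\cdots$ over $\{\circ,\bullet,\sharp\}$, and write $y{\restriction}n$ for the prefix of length $n$. Call $y$ *good* if it contains finitely many $\sharp$ and infinitely many $\bullet$.

The *target* $m_y(t)$ of position $t$ is $0$ if $y_t=\sharp$. Otherwise it is one more than the number of $\bullet$ in $y{\restriction}t$. Thus
$$y\text{ is good}\iff\text{each number is the target of only finitely many positions}.\tag{2}$$

We read a word as a record of attempts to climb a tree, with $\sharp$ meaning "start again". In a finite word, the part after the last $\sharp$, or the whole word if there is none, has a unique form
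$$\circ^{n_1}\bullet\cdots\circ^{n_k}\bullet\,\circ^{l}.$$
We say that the word *reaches* $(n_1,\dots,n_k)$. It is *legal* for a tree $T$ if all its prefixes reach nodes of $T$. Let $F_T$ be the compact set of infinite words whose prefixes are all legal.

A legal word can always be continued by $\circ\circ\cdots$. So $F_T$ is nonempty, and its prefixes of length $n$ are exactly the legal words of length $n$. These are determined by finitely many membership questions about $T$.

**Lemma 5.1.** *If $T$ is well-founded, no word in $F_T$ is good. If $T$ is ill-founded, every legal word extends to a good word in $F_T$.*

*Proof.* After its last $\sharp$, a good word in $F_T$ spells out an infinite branch. Conversely, given a branch $(n_1,n_2,\dots)$, continue any legal word by $\sharp\circ^{n_1}\bullet\circ^{n_2}\bullet\cdots$. ∎

**Definition 5.2.** An *encoding* in a fragment $\mathcal L$ assigns to each infinite word $y$ a set $\Theta_y\subseteq\mathcal L$ such that:

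- **(E1)** $\Theta_y$ contains exactly one of $\phi$ and $\neg\phi$, for each $\phi\in\mathcal L$;
- **(E2)** for each $\phi$ there is $n$ such that whether $\phi\in\Theta_y$ depends only on $y{\restriction}n$;
- **(E3)** $\Theta_y$ is satisfiable iff $y$ is good.

Every finite word extends to a good word. Hence each $\Theta_y$ is finitely satisfiable, and is a type.

**Lemma 5.3.** *Given an encoding in $\mathcal L$, put $\Sigma_T=\bigcap_{y\in F_T}\Theta_y$.*

1. *If $T$ is ill-founded, $\Sigma_T$ contains all its consequences in $\mathcal L$.*
2. *If $T$ is well-founded, $\Sigma_T$ is unsatisfiable.*
3. *The fragment $\mathcal L$ has no adequate analytic Hilbert calculus.*

*Proof.* For item 1, Lemma 5.1 and (E2) show that $\Sigma_T$ is the intersection of the sets $\Theta_y$ with $y\in F_T$ good. Each of these is the set of $\mathcal L$-formulas true at some pointed model.

For item 2, suppose $w\models\Sigma_T$. For each $y\in F_T$ the set $\Theta_y$ is unsatisfiable, so choose $\phi_y\in\Theta_y$ false at $w$. The open sets $\{y':\phi_y\in\Theta_{y'}\}$ cover $F_T$, so finitely many of them do. The disjunction of the corresponding formulas belongs to $\Sigma_T$ and is false at $w$, a contradiction.

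For item 3, suppose that $\mathcal R$ is such a calculus. If $T$ is ill-founded, $\Sigma_T$ is closed under $\mathcal R$ by item 1 and soundness. If $T$ is well-founded, a contradiction is derivable from $\Sigma_T$ by item 2 and completeness. As $\Sigma_T$ is finitely satisfiable, it is then not closed under $\mathcal R$. Therefore
$$T\in\mathrm{WF}\iff\text{some rule in }\mathcal R\text{ has its premises in }\Sigma_T\text{ and its conclusion outside }\Sigma_T.$$
The map $T\mapsto\Sigma_T$ is continuous by (E2). So the right-hand side defines an analytic set, contradicting Fact 2.5. ∎

### 5.2 Comparisons without Knowledge Operators

The *flat fragment* consists of the Boolean combinations of letters and of comparisons $(1\succ2)\phi$ and $(2\succ1)\phi$ with $\phi$ propositional. We construct an encoding in it by iterating the example of the tides.

Fix a letter $p$, and let $p^n$ be the conjunction of $n$ copies of $p$, bracketed to the left. Put $q_k=p^{2k}$ for $k\ge1$ and $g_m=p^{2m+1}$ for $m\ge0$. These formulas are distinct, and none is an implication. They serve as a supply of atoms even when $P$ is a singleton. For $1\le k\le n$, write
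$$[k,n]\beta\quad\text{for}\quad q_k\to(q_{k+1}\to\cdots(q_n\to\beta)\cdots).$$

Given $y$, the *rungs of height* $k\ge1$ are the formulas
$$q_k,\qquad[k,n]q_{n+1}\ \ (n\ge k),\qquad[k,2t]g_{m_y(t)}\ \ (2t\ge k).$$
No formula has two heights, and no $g_m$ is a rung. Two facts are immediate.

- **(R1)** If $\beta$ is a rung of height $k+1$, then $q_k$ and $q_k\to\beta$ are rungs of height $k$.
- **(R2)** If $\alpha\to\beta$ is a rung of height $k$, then either $\beta$ is a rung of height $k+1$, or $k=2t$ and $\beta=g_{m_y(t)}$.

Let $\epsilon(k)$ be agent $1$ for odd $k$ and agent $2$ for even $k$. Define the intended winner on each formula by
$$\sigma_y(\phi)=\begin{cases}\epsilon(k)&\text{if }\phi\text{ is a rung of height }k,\\1&\text{if }\phi=g_m\text{ for some }m,\\0&\text{otherwise.}\end{cases}$$
The value $\sigma_y(\phi)$ depends only on $y{\restriction}|\phi|$. Let
$$D_y=\{(i\succ3-i)\phi:\ i\in\{1,2\},\ \sigma_y(\phi)=i\}.$$

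**Lemma 5.4** (Ladders).

1. *If $D_y$ is satisfiable, then $y$ is good.*
2. *If $y$ is good and $B\ge2$, there are maps $r_1^y,r_2^y:\mathbf{CELU}\to\{B,B+1,\dots\}$ satisfying (D1) such that, for $i\in\{1,2\}$, we have $r_i^y(\phi)>r_{3-i}^y(\phi)$ iff $\sigma_y(\phi)=i$.*

*Proof.* For item 1, let $w\models D_y$, and write $d_i(\phi)$ for $\deg_i(w,\phi)$. We claim that $d_{\epsilon(k)}(\beta)\ge k$ for every rung $\beta$ of height $k$.

For $k=1$, this holds because agent $1$ wins a comparison on $\beta$. Let $\beta$ have height $k+1$. By (R1), the induction hypothesis and (D1), we have $d_{\epsilon(k)}(\beta)\ge k$. Since $\epsilon(k+1)$ wins on $\beta$, we get $d_{\epsilon(k+1)}(\beta)\ge k+1$.

If $m_y(t)=m$, then $q_{2t}$ and $q_{2t}\to g_m$ are rungs of height $2t$. So $d_2(g_m)\ge2t$. But $d_2(g_m)$ is finite, since $w\models(1\succ2)g_m$. By (2), $y$ is good.

For item 2, give a rung of height $k$ the value $B+k$ for agent $\epsilon(k)$, and $B+k-1$ for the other agent. Using (2), put
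$$r_2^y(g_m)=B+2\max(\{t:m_y(t)=m\}\cup\{0\}),\qquad r_1^y(g_m)=r_2^y(g_m)+1.$$
Let all other values be $B$. The winners are as required.

An implication that is not a rung has value $B$. One that is a rung of height $k$ has value at most $B+k$, and by (R2) its consequent has value at least $B+k$ for both agents. So (D1) holds. ∎

**Theorem 5.5.** *The flat fragment has an encoding, and hence no adequate analytic Hilbert calculus.*

*Proof.* Make every letter true, and make a flat comparison true iff it belongs to $D_y$. Let $\Theta_y$ be the set of flat formulas true under this Boolean assignment. Conditions (E1) and (E2) hold.

If $\Theta_y$ is satisfiable, then $y$ is good by Lemma 5.4(1). If $y$ is good, take one world with all letters true. Use the maps of Lemma 5.4(2) for agents $1$ and $2$, and the constant $2$ for other agents. All rungs and all $g_m$ are true, hence known, so this degree model satisfies $\Theta_y$. Now apply Lemma 5.3. ∎

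### 5.3 Comparisons on One Letter

The *one-letter fragment* is generated from the letters and the two formulas $(1\succ2)p$ and $(2\succ1)p$ by the Boolean connectives, $\mathsf K_1$ and $\mathsf K_2$. Here the ladders run through possible worlds.

**Theorem 5.6.** *The one-letter fragment has an encoding, and hence no adequate analytic Hilbert calculus.*

*Proof.* Form a graph $G_y$ on vertices $s_m$ and $c_{m,t}$ for $m,t\ge0$, and $e_{t,k}$ for $1\le k\le t$. Its edges are the following, each marked with the displayed relation:
$$s_m<s_{m+1},\qquad c_{m,0}<s_m,\qquad c_{m,t}=c_{m,t+1},$$
$$c_{m_y(t),t}>e_{t,t}>e_{t,t-1}>\cdots>e_{t,1}\qquad(t\ge1).$$
This graph is connected, acyclic and locally finite. Colour its vertices properly with $1$ and $2$, giving $s_0$ colour $1$.

Take the *edges* as worlds, and let $R_i$ relate edges that share their endpoint of colour $i$. Make all letters true. Treat $(i\succ3-i)p$ as an atom, true at an edge iff its marking says that the endpoint of colour $i$ is the larger. Let $\Theta_y$ be the set of formulas true at the edge $s_0s_1$.

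Condition (E1) is clear. A formula with at most $n$ nested knowledge operators cannot see where the paths $e_{t,t},\dots,e_{t,1}$ with $t>n$ are attached. This gives (E2).

Suppose that $y$ is good. Assign $k+1$ to $e_{t,k}$, and $2+\max(\{t':m_y(t')=m\}\cup\{0\})$ to every $c_{m,t}$. Assign sufficiently large increasing numbers to the $s_m$. All markings are respected. For $i\in\{1,2\}$, let $r_i(x,p)$ be the number at the endpoint of $x$ of colour $i$. Let all other values be $2$, and give other agents the identity relation. Since $p$ is not an implication, this is a degree model. It satisfies $\Theta_y$.

Conversely, suppose that $\Theta_y$ holds at a world of some model. Write $x\equiv w$ if the edge $x$ and the world $w$ satisfy the same formulas of the fragment. We use the Hennessy–Milner argument [2]. Let $x\equiv w$ and $xR_ix'$, with $i\in\{1,2\}$. As $[x]_i$ is finite, some formula $\theta$ is true at $x'$ and false at all members of $[x]_i$ not equivalent to $x'$. Choose $w'\in[w]_i$ satisfying $\theta$. For each $\phi$ true at $x'$, the formula $\mathsf K_i(\theta\to\phi)$ holds at $x$, hence at $w$. Thus $x'\equiv w'$.

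Working outwards from $s_0s_1$, we obtain a map $f$ from edges to worlds that preserves $R_1$ and $R_2$ and satisfies $x\equiv f(x)$. Assign to a vertex of colour $i$ the value $\deg_i(f(x),p)$, for any incident edge $x$. This is well defined, since $\deg_i$ is constant on $R_i$-classes.

Both agents know $p$ at every $f(x)$, so these values respect all markings, including the equalities. The value of $c_{m,0}$ is finite, being less than that of $s_m$. It is at least $t$ whenever $m_y(t)=m$. By (2), $y$ is good. ∎

This proof does not use application. It concerns any two agents who each know their own value in $\mathbb N\cup\{\omega\}$ and reason about whose value is larger.

### 5.4 The Dichotomy

For the whole fragment $\mathcal L_L$ we can exclude rules that discharge assumptions as well. To do so, we pack the family $(\Theta_y)_{y\in F_T}$ of Theorem 5.5 into a single type.

Fix a finite $L$, and a number $B\ge2$ greater than all finite members of $L$. All agents other than $1$ will be copies of agent $2$, so put $\bar1=1$ and $\bar i=2$ for $i\ne1$.

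For a nonempty set $Y$ of infinite words, define a structure $\mathcal S_Y$ with worlds $o$, $v_y$ and $x_y$ for $y\in Y$. All letters are true everywhere.

- The classes of agent $1$ are $\{o\}\cup\{v_y:y\in Y\}$ and the singletons $\{x_y\}$.
- The classes of every other agent are $\{o\}$ and the pairs $\{v_y,x_y\}$.
- The *winner* on $\phi$ is $2$ at $o$ and at each $v_y$. At $x_y$ it is $\sigma_y(\phi)$.

Define a relation $\Vdash$ on $\mathcal L_L$ as follows. Letters, Boolean connectives and $\mathsf K_i$ are read as usual. The formula $\mathsf U_i^n\phi$ is read as $\mathsf K_i\phi$, and $\mathsf U_i^\omega\phi$ is always false. Finally, $(i\succ j)\phi$ is forced iff $\mathsf K_i\phi$ and $\mathsf K_j\phi$ are forced, $\bar i\ne\bar j$, and the winner on $\phi$ is $\bar i$.

**Lemma 5.7.**

1. *If $Y$ and $Y'$ have the same prefixes of length $n$, then $\mathcal S_Y$ and $\mathcal S_{Y'}$ force the same formulas of length at most $n$ at $o$.*
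2. *If every word in $Y$ is good, there is a degree model on $\mathcal S_Y$ in which $\models$ and $\Vdash$ agree on $\mathcal L_L$.*

*Proof.* For item 1, link $o$ with $o$. Link $v_y$ with $v_{y'}$, and $x_y$ with $x_{y'}$, whenever $y{\restriction}n=y'{\restriction}n$. This is a bisimulation, and linked worlds have the same winners on formulas of length at most $n$. The claim follows by induction on formulas.

For item 2, take the maps of Lemma 5.4(2) with base $B+1$. Give agent $1$ the constant value $B$ on the class of $o$, and the map $r_1^y$ at $x_y$. Give every other agent the constant value $B+1$ at $o$, and the map $r_2^y$ on $\{v_y,x_y\}$.

This is a degree model with the prescribed winners. Its values are finite, so $\mathsf U_i^\omega\phi$ is false. They are at least $B$, so $\mathsf U_i^n\phi$ agrees with $\mathsf K_i\phi$ for finite $n\in L$. Again, use induction on formulas. ∎

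**Proposition 5.8.** *Let $L$ be finite, and let $\Gamma_T$ be the set of $\mathcal L_L$-formulas forced at $o$ in $\mathcal S_{F_T}$. Then $\Gamma_T$ is a type, the map $T\mapsto\Gamma_T$ is continuous, and $\Gamma_T$ is satisfiable iff $T$ is ill-founded.*

*Proof.* Clearly $\Gamma_T$ contains exactly one of each formula and its negation. Given $n$, let $Y_n$ consist of the legal words of length $n$, each continued by $\bullet\bullet\cdots$. These are good words with the same prefixes of length $n$ as $F_T$. By Lemma 5.7, the members of $\Gamma_T$ of length at most $n$ are jointly satisfiable and are determined by $Y_n$. So $\Gamma_T$ is a type and depends continuously on $T$.

If $T$ is ill-founded, let $Y$ be the set of good words in $F_T$. By Lemma 5.1, $Y$ and $F_T$ have the same prefixes of every length. By Lemma 5.7, $\Gamma_T$ is satisfiable.

Conversely, suppose $w\models\Gamma_T$. In $\mathcal S_{F_T}$, the formula $\mu=(1\succ2)q_1$ is forced exactly at the worlds $x_y$. The flat formulas forced at $x_y$ are those of $\Theta_y$, the encoding of Theorem 5.5. With $\Sigma_T$ defined from that encoding, $\Gamma_T$ therefore contains
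$$\neg\mathsf K_1\mathsf K_2\neg\mu\qquad\text{and}\qquad\mathsf K_1\mathsf K_2(\mu\to\phi)\quad\text{for all }\phi\in\Sigma_T.$$
So some world two steps from $w$ satisfies $\Sigma_T$. By Lemma 5.3(2), $T$ is ill-founded. ∎

**Theorem 5.9** (Dichotomy). *Assume at least two agents. For every $\Lambda$ and every $L\subseteq\mathbb N^+\cup\{\omega\}$, the following are equivalent.*

1. *$L$ is infinite.*
2. *$\mathcal L_L$ has an adequate countable Hilbert calculus.*
3. *$\mathcal L_L$ has an adequate analytic calculus.*
4. *The satisfiable types of $\mathcal L_L$ form a $G_\delta$ set.*
5. *The satisfiable types of $\mathcal L_L$ form a coanalytic set.*

*Proof.* Theorem 4.2 shows that item 1 implies items 2 and 4. Clearly item 2 implies item 3, and item 4 implies item 5.

Suppose that $L$ is finite. By Proposition 5.8, $\mathrm{WF}$ is a continuous preimage of the set of unsatisfiable types. By Fact 2.5, that set is not analytic. So item 5 implies item 1.

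It remains to derive item 5 from item 3. Let $\mathcal R$ be an adequate analytic calculus. Say that a type $\Gamma$ *violates* a rule with premises $(\Delta_n,\phi_n)_n$ and conclusion $\phi$ if $\phi\notin\Gamma$ and, for each $n$, either $\Delta_n\not\subseteq\Gamma$ or $\phi_n\in\Gamma$. We claim that $\Gamma$ is unsatisfiable iff it violates some rule of $\mathcal R$.

Suppose that $\Gamma$ violates such a rule. Each set $\Gamma\cup\Delta_n$ either contains $\phi_n$ or contains a formula and its negation. By completeness, $\Gamma\cup\Delta_n\vdash\phi_n$ for all $n$. Hence $\Gamma\vdash\phi$, and $\Gamma\models\phi$ by soundness. Since $\neg\phi\in\Gamma$, the type is unsatisfiable.

Suppose that $\Gamma$ violates no rule. By induction on derivations, $\Sigma\vdash\phi$ and $\Sigma\subseteq\Gamma$ imply $\phi\in\Gamma$. Thus $\Gamma\nvdash\bot$, and $\Gamma$ is satisfiable by completeness.

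Violation is a Borel relation between types and rules. So the unsatisfiable types form an analytic set. ∎

**Remark 5.10.** "Analytic" cannot be replaced by "coanalytic" in item 3. A satisfiable set has a countable degree model: start from a world satisfying it, and repeatedly add one witness for each false formula $\mathsf K_i\phi$ at each chosen world. Being a countable degree model of $\Sigma$ is a Borel condition on codes, so satisfiability is analytic. The set of *all* semantically correct Hilbert rules is therefore coanalytic, and it is trivially adequate. The same observation shows that, for finite $L$, the satisfiable types form a complete analytic set.

Wei's calculus does refute every unsatisfiable set of comparisons, by passing through the levels. Our last result measures that detour.

**Corollary 5.11.** *For every countable ordinal $\alpha$, there is an unsatisfiable level-free type whose refutations in $\mathsf{SCU}$ all nest the $\omega$-rule more than $\alpha$ deep. This holds even if all theorems may be used as axioms.*

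*Proof.* Take $L=\emptyset$. Let $C_T^\alpha$ be the closure under modus ponens of $\Gamma_T$, the theorems of $\mathsf{SCU}$, and the conclusions of those $\omega$-rule instances whose premises lie in $\bigcup_{\beta<\alpha}C_T^\beta$. There are countably many instances. By induction on $\alpha$, each set $\{T:\phi\in C_T^\alpha\}$ is therefore Borel.

By soundness, $\{T:\bot\in C_T^\alpha\}\subseteq\mathrm{WF}$. By Fact 2.5, the inclusion is proper. Take $\Gamma_T$ for a well-founded $T$ outside this set. ∎

## 6 Conclusion

The numerical levels of understanding can be removed from finite reasoning about comparisons, where only S5 and the laws of weak orders remain. They cannot be removed from reasoning with arbitrary premises. Any infinite set of levels supports a strongly complete countable calculus. With two or more agents, no finite set supports even an analytic one, whether or not ideal understanding is expressible.

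The negative results concern calculi in the sense of Definition 3.1. They do not cover systems that introduce auxiliary vocabulary, such as names for worlds or numerals, or rules that transform an entire infinite set of assumptions. The non-Borel complexity of the satisfiable types does not depend on any choice of proof format.

Between finite and arbitrary sets of premises lie those generated by common knowledge of a single formula. It would be interesting to know which further laws of comparison appear there, and whether a level-free system can capture them.
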